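# Exact Marginals from the Transient Beliefs of One Node in Generic Graphical Models with Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph with loops, belief propagation generally gives incorrect marginals. Weiss (2000) related the beliefs to the marginals on a single loop, and showed that a binary node on that loop can remove its error by watching its messages converge.

We extend exact local correction to every finite connected graph and every common number $q$ of states, for almost all positive pairwise potentials. Under ordinary parallel belief propagation, the exact marginal at a node is a rational function of $O(N^2\log N)$ consecutive beliefs at that node, where $N$ is $q^2$ times the number of edges. The function depends only on the graph, the node and $q$. The messages need not converge.

An exceptional set of potentials is unavoidable. For binary networks with multiple loops, such a formula needs more than twice as many beliefs as the 2-core has edges. We prove that the formula exists, and make no claim that it is cheap to evaluate or numerically stable.

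## 1 Introduction

Belief propagation computes posterior probabilities by passing messages along the edges of a graphical model. It is exact on trees (Pearl, 1988). On graphs with loops it is used as an approximation, and all beliefs but the last are normally discarded.

Weiss (2000) found a use for the earlier iterations. On a single loop, he expressed both the marginal and the steady-state belief through the eigenvalues and eigenvectors of one matrix (see also Aji et al., 1998). For binary variables this gives
$$\vec p=\frac{\vec b+\lambda(1-\vec b)}{1+\lambda},$$
where $\lambda$ is the asymptotic ratio of successive message differences, taken once per trip around the loop. The node can therefore find its exact marginal from what it receives. Weiss indicated how larger alphabets might be treated on one loop, and noted that his linear tools do not carry over to multiple loops.

Later exact corrections use other information. Reparameterization (Wainwright et al., 2003) and the loop series (Chertkov and Chernyak, 2006; Watanabe and Fukumizu, 2009; Mori, 2015) use fixed-point beliefs of nodes and edges throughout the graph. Cavity corrections (Montanari and Rizzo, 2005; Mooij and Kappen, 2007) change the algorithm, and are approximate on general graphs.

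The closest recent work is Watanabe (2026). For generic potentials, he recovers the partition function rationally from normalized averages over graph covers, and the configuration weights from field derivatives of one such average. Under a condition on the graph, he also recovers the partition function from the Bethe values of all complex fixed points. These are global observations, which a node does not obtain from a run of the algorithm.

Here we show that, for almost all potentials, one node and one run suffice on every graph. We know of no earlier result of this kind beyond a single loop.

Three ideas come from elsewhere. Identifying a layered network through the singularities of its output is due to Fefferman (1994). The role of first integrals in identification from one trajectory is known for differential equations (Ovchinnikov et al., 2020). Our perturbation argument is modeled on Poincaré's method for excluding first integrals.

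## 2 Formulation

### 2.1 Belief update and the main result

Let $G=(V,E)$ be a finite connected simple graph with at least one edge. Each variable takes $q\ge2$ values. With the evidence absorbed into the node potentials,
$$P(x)\propto\prod_v\Psi_v(x_v)\prod_{uv\in E}\Psi_{uv}(x_u,x_v).$$
The messages start uniform and are updated in parallel:
$$m^{t+1}_{u\to v}(x_v)=\sum_{x_u}\Psi_{uv}(x_u,x_v)\Psi_u(x_u)\prod_{w\sim u,\ w\ne v}m^t_{w\to u}(x_u).$$
Fix a node $r$ with marginal $\vec p$. Its belief $\vec b^{\,t}$ is $\Psi_r\prod_{u\sim r}m^t_{u\to r}$, normalized to sum to one. Normalizing the messages does not affect it.

**Theorem:** Let $N=q^2|E|$. There are an integer $T=O(N^2\log N)$ and polynomials $R_0,\dots,R_q$ with rational coefficients, depending only on $G,q,r$, such that for all positive potentials and all $t\ge2|V|$,
$$R_0(\vec b^{\,t},\dots,\vec b^{\,t+T})\,\vec p(i)=R_i(\vec b^{\,t},\dots,\vec b^{\,t+T}),\qquad i=1,\dots,q.\tag{1}$$
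For each such $t$, the first factor is a nonzero rational function of the potentials. Thus, outside a set of potentials of Lebesgue measure zero, $\vec p(i)=R_i/R_0$ for all $t\ge2|V|$.

### 2.2 Reduction to a uniqueness claim

Trees are immediate, so assume that $G$ has a loop. Its *core* is what remains after repeatedly deleting leaves. From time $|V|$ on, the messages directed toward the core are constant, and we absorb them into the node potentials. Let $r_0$ be the core node nearest to $r$, at distance $d$. For $t\ge2|V|$,
$$\vec b^{\,t}=A\,\vec b_{r_0}^{\,t-d},\qquad \vec p=A\,\vec p_{r_0},\qquad A(i,j)=P(x_r=i\mid x_{r_0}=j).$$

We now allow complex parameters, and call a list of numbers *generic* if it is algebraically independent over $\mathbb Q$. Any two generic lists of equal length are related by an automorphism of $\mathbb C$, so they have the same algebraic properties. For generic potentials $A$ is invertible.

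Write $J$ for an all-ones matrix. The update of the core messages is composed of invertible linear maps and of monomial maps with invertible exponent matrices $J-I$. It is therefore dominant, and generic core messages remain generic.

**Uniqueness claim:** Consider two generic choices of potentials and core messages on $G$. If they produce the same beliefs at $r$ from some time on, they have the same marginal at $r$.

**Proof of the theorem from the claim:** Choose generic potentials and generic core messages at time $|V|$. There are at most $3N$ parameters. Let $K_j$ be the field generated over $\mathbb Q$ by $\vec b^{\,2|V|},\dots,\vec b^{\,2|V|+j}$, and let $K=\bigcup_jK_j$. By the claim, every automorphism of $\mathbb C$ that fixes $K$ fixes $\vec p$. Hence the entries of $\vec p$ lie in $K$.

Advancing time by one step is an endomorphism of the parameter field, and it fixes $\vec p$. So if $K_{j+1}$ is algebraic over $K_j$, then $K$ is too, and if $K_{j+1}=K_j$, then $K=K_j$. It follows that $K$ is algebraic over $K_{3N}$, and that $K=K_T$ for some $T\le3N+\log_2[K:K_{3N}]$.

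The generators of $K_{3N}$ are ratios of polynomials of degree $N^{O(N)}$. Choose a transcendence basis among them and complete it with parameters. By Bézout's inequality, the parameter field has degree $N^{O(N^2)}$ over the field so generated. This also bounds $[K:K_{3N}]$, so $T=O(N^2\log N)$.

We obtain (1) at $t=2|V|$, with nonzero first factor, and advancing time gives it for all later $t$. In particular it holds for generic initial messages.

Finally, multiplying $\Psi_{uv}$ and the initial $m_{u\to v}$ by a function of $x_v$, while dividing $\Psi_v$ by it, changes neither $P$ nor any belief. Every initialization with nonzero entries is thus equivalent to the uniform one with other potentials. Both the identity and the nonvanishing therefore hold for uniform initialization. □

## 3 Intuition – what do the beliefs remember?

On one loop the unnormalized belief is a sum of exponentials in time, and its terms reveal the spectral data in Weiss's formula. With multiple loops, messages are multiplied together and no such finite sum exists.

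Multiplication leaves a different trace. When one component of a message is zero, multiplying by it destroys information, and the update collapses a hypersurface of states. We will show that two networks with the same beliefs have the same dynamics up to a rational change of variables and a time shift. Their collapsing hypersurfaces must then correspond. This identifies their messages, and then their distributions.

A positive run never visits these hypersurfaces. It determines them because a generic run satisfies no polynomial equation.

## 4 Networks with a single loop

We prove the uniqueness claim when the core is a cycle. Absorb the potential of $r_0$ into an incident edge, and let $C$ be the transfer matrix around the loop. Write $C=\sum_j\lambda_ju_jv_j^T$ with $v_j^Tu_k=1[j=k]$, and let $\odot$ denote componentwise multiplication. Sampled once per trip, the unnormalized belief is
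$$U(s)=A\big(C^sx\odot(C^T)^sy\big)=\sum_{j\le k}(\lambda_j\lambda_k)^sc_{jk}.$$
Here $C,x,y$ are generic, so the $\lambda_j$ are multiplicatively independent and every $c_{jk}$ is nonzero. The vector $c_{jj}$ is a multiple of $A(u_j\odot v_j)$, whose entries sum to one. As in Weiss (2000), $\vec p_{r_0}$ is proportional to the diagonal of $C$. Hence
$$\vec p=\sum_j\frac{\lambda_j}{\sum_k\lambda_k}\,\frac{c_{jj}}{\mathbf 1^Tc_{jj}}.\tag{2}$$

Mark the second network with primes. Choose $p\ge1$ so that the $\lambda_j^p$ and $\lambda_j'^p$ generate a torsion-free group $\Gamma$. The linear combinations of the sequences $\gamma^s$, $\gamma\in\Gamma$, form the Laurent polynomial ring $\mathbb C[\Gamma]$.

For $h=0,1$, each entry of $A^{-1}U(ps+h)$ is a product of two linear forms in the $\lambda_j^{ps}$, and these $2q$ forms are pairwise nonproportional. The entries are therefore coprime. They remain so in $\mathbb C[\Gamma]$, which is a free module over the smaller Laurent ring. The same holds for $U'$. Proportional vectors with coprime entries differ by a unit, so
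$$U'(ps+h)=\kappa_h\gamma_h^s\,U(ps+h).$$

The set $\{(\lambda_j\lambda_k)^p\}\subset\Gamma$ consists of the vertices and edge midpoints of a simplex. At most one translation carries it to its primed counterpart, so $\gamma_0=\gamma_1$. Renumber the $\lambda'_j$ so that vertices correspond. Then
$$c'_{jk}=\kappa_0c_{jk},\qquad \lambda'_j\lambda'_kc'_{jk}=\kappa_1\lambda_j\lambda_kc_{jk}.$$
Thus $\lambda'_j/\lambda_j$ does not depend on $j$, and (2) gives $\vec p\,'=\vec p$. □

## 5 Networks with multiple loops

### 5.1 Propagation as a circuit

Assume now that the core is not a cycle. A *branch node* has degree $k\ge3$ in the core. The core splits into *chains*, which run between branch nodes through nodes of degree two. A chain is *closed* if its ends coincide.

Absorb the potential of each branch node into an incident edge. Summing out the interior of a directed chain $e$ gives a matrix $M_e$, with $M_{\bar e}=M_e^T$ for the reversed chain. The branch variables have distribution proportional to
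$$\prod_{\text{undirected chains }e}M_e(x_{\mathrm{head}(e)},x_{\mathrm{tail}(e)}).\tag{3}$$
When $q=2$, we make the matrix of each closed chain symmetric by moving a diagonal factor from one end to the other. Subject to these constraints the matrices are generic, and the state is generic over them.

A *gate* is a branch node at a given time. A *wire* is one passage of a message along a directed chain. It leaves a gate and arrives at another as many steps later as the chain has edges. Wires with the same departure gate and the same arrival gate are *twins*.

A gate of degree $k$ has $k$ inputs and $k$ outputs. An output $f$ omits the input on the reversed chain and uses the set $\mathrm{in}(f)$ of the other $k-1$. Writing $M_f$ for the matrix of its chain and $m_f$ for its value on arrival,
$$n_f=\bigodot_{a\in\mathrm{in}(f)}m_a,\qquad m_f=M_fn_f.\tag{4}$$

*Slice* $t$ consists of the wires that depart before $t$ and arrive at or after $t$. Their values are the core messages at time $t$, up to invertible linear maps. Restart the clock when the beliefs begin to agree, and take the values in slice 0 as variables. For these wires put $n_w=M_w^{-1}m_w$. Those departing at time $-1$ are called *new*. All later $m_w$ are polynomial vectors by (4).

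Let $X$ be the product of one copy of $\mathbb P^{q-1}$ for each wire of slice 0. The update is a dominant rational map $F:X\dashrightarrow X$. Write $\sigma$ for the shift of wires by one time step, and also for the substitution $m_w\mapsto m_{\sigma w}$, so that $\sigma=F^*$ on $\mathbb C(X)$. Let $F_0,\sigma_0$ be the monomial maps obtained when all $M_e=I$. Then $F=\Lambda\circ F_0$, where $\Lambda$ applies $M_w$ to each new wire.

Where no input coordinate of a time-0 gate vanishes, $F$ is an unramified Galois covering. Its image is the set where no $n_w(i)$ with $w$ new vanishes. Its *deck group* is generated by multiplying the $i$th coordinates of all inputs of one gate by a $(k-1)$th root of unity.

Let $\delta_w$ be the multidegree of $m_w$ in the wires of slice 0, and let $|\delta_w|$ be its total degree. For an exponent vector $\delta$, put $m(i)^\delta=\prod_am_a(i)^{\delta(a)}$. We have $\delta_f=\sum_{a\in\mathrm{in}(f)}\delta_a$. By induction, for a time-0 gate $g$ of degree $k$,
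$$\sum_{a\text{ input of }g}\delta_w(a)\ \text{ is 1 if $w$ is an input of $g$, and a multiple of $k-1$ otherwise.}\tag{5}$$

Also $\delta_{\sigma w}=B\delta_w$, where $B$ is, up to transposition, the non-backtracking matrix of the core. It shifts the wires that are not new, and maps the new wires leaving a node to that node's inputs by a block $J-I$. So $B$ is invertible.

The non-backtracking matrix of a connected graph of minimum degree at least two, other than a cycle, is irreducible with spectral radius $\rho>1$ (Kotani and Sunada, 2000). Fix a linear form $\nu$ with positive coefficients such that $\nu B=\rho\nu$.

**Twin lemma:** If $a\ne b$, then $\delta_a\ne\delta_b$. If $\delta_a-\delta_b$ is periodic under $B$, then $a$ and $b$ are twins.

**Proof:** The block $J-I$ preserves the Euclidean norm of zero-sum vectors and increases that of all others. A periodic vector therefore sums to zero over the new wires leaving each node. Being the image of a periodic vector, it also sums to zero over the inputs of each time-0 gate.

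Suppose $\delta_a-\delta_b$ is periodic, and shift time so that the earlier arrival is at 0. By (5), both wires enter the same gate. Their multidegrees are then distinct unit vectors, which proves the first statement. Now shift so that the later departure is at $-1$. The zero sum over new wires shows that both leave the same gate. □

### 5.2 Nearly deterministic potentials

The field of complex Puiseux series in $\varepsilon$ is algebraically closed and has the cardinality of $\mathbb C$. We may therefore prove algebraic statements about generic matrices over this field, taking
$$M_e=I+\varepsilon H_e\tag{6}$$
with generic complex $H_e$ subject to the same symmetries. The *reduction* of a polynomial is its lowest-order coefficient in $\varepsilon$. With $E^w_{ij}=m_w(j)\,\partial/\partial m_w(i)$,
$$\Lambda^*=1+\varepsilon\xi+O(\varepsilon^2),\qquad \xi=\sum_{w\text{ new}}\sum_{i,j}H_w(i,j)E^w_{ij}.$$

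Let $K_{\rm per}\subset\mathbb C(X)$ be the field generated over $\mathbb C$ by the $\sigma_0$-periodic Laurent monomials in $\mathbb C(X)$. If a finite set of monomials of one multidegree is carried by $\sigma_0$ to a monomial multiple of itself, then its ratios are permuted by $\sigma_0$, and so lie in $K_{\rm per}$.

Fix a state $i$. The *weight* of a monomial is $\nu$ applied to its exponent vector in the variables $m_a(i)$. The map $\sigma_0$ multiplies weights by $\rho$, so $K_{\rm per}$ has weight zero. Every rational function expands into homogeneous rational functions of increasing weight, with finitely many below any bound. Call it *nonnegative* if no negative weight occurs. Put $x_{wj}=m_w(j)/m_w(i)$.

**Telescoping lemma:** Let $\mathcal H$ be a finite-dimensional $K_{\rm per}$-space on which $\sigma_0$ acts semilinearly and bijectively. Let $\Phi\in\mathbb C(X)\otimes_{K_{\rm per}}\mathcal H$ and
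$$g=\sum_{w\text{ new}}\sum_{j\ne i}x_{wj}c_{wj},\qquad c_{wj}\in\mathcal H.$$
If $\Phi-\sigma_0\Phi-\sigma_0g$ is nonnegative, then $\Phi$ is nonnegative, and $\sum_{w\in C}x_{wj}c_{wj}=0$ for each $j\ne i$ and each class $C$ of new twins.

**Proof:** The negative part of $\Phi$ satisfies $\Phi_--\sigma_0\Phi_-=\sigma_0g$. Hence
$$\Phi_-=\sigma_0g+\dots+\sigma_0^tg+\sigma_0^t\Phi_-.$$
For large $t$ the last term has only weights below those of $\Phi_-$. So $\Phi_-$ is a finite sum of monomials times elements of $\mathcal H$.

Such sums are graded by the classes of monomials modulo periodic monomials, and $\sigma_0$ acts injectively on these classes. The two-sided orbit of a class of negative weight is a path without cycles. By the twin lemma, it contains at most one class of an $x_{wj}$, and terms in the same class have the same $j$ and twin wires.

Project the equation for $\Phi_-$ onto one such orbit. If the projection of $\Phi_-$ were nonzero, the left side would occupy at least two classes: the first class of that projection and the successor of its last. The right side occupies at most one. So both projections vanish. □

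A *block* is a single wire, with one exception. When $q=2$, the two wires that run simultaneously in opposite directions around a closed chain form one *double block*. The group $SL_q$ acts on each block, diagonally on a double one.

For a class $C$ of new twins, the vector fields
$$\xi_{C,ij}=\sum_{w\in C}H_w(i,j)E^w_{ij},\qquad i\ne j,\tag{7}$$
generate the Lie algebra of every block in $C$. To see this, consider the space of vectors $(c_w)$ for which $\sum c_wE^w_{ij}$ is generated. Double brackets show that it is stable under multiplication by $H_w(i,j)H_w(j,i)$. It is also stable under multiplication by $H_w(i,j)H_w(j,l)H_w(l,i)$ for any third state $l$. These functions of $w$ are constant on blocks and separate the blocks, so interpolation isolates each block.

**Invariant subspace lemma:** A nonzero $\mathbb C(X)$-subspace $W$ of rational 1-forms with $\sigma W\subset W$ contains all 1-forms.

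**Proof:** Use (6). Reducing the Plücker vector of $W$ gives a $\sigma_0$-invariant subspace $W_0$ of the same dimension.

In the frame $d\log(m_w(j)/m_w(1))$, the map $\sigma_0$ has a constant invertible matrix. Take a Plücker vector of $W_0$ whose entries are coprime Laurent polynomials. They stay coprime under $\sigma_0$, because $F_0$ is a covering of the torus. So $\sigma_0$ multiplies this vector by a constant times a monomial, and $W_0$ is defined over $K_{\rm per}$.

Choose a complement of $W_0$ spanned by frame elements, and write $W$ as the graph of $\sum_{\alpha>0}\varepsilon^\alpha\Phi_\alpha$. Identify the complement with the quotient by $W_0$, and let $\mathcal L_\xi$ be the Lie derivative, viewed as a linear map from $W_0$ to that quotient. Invariance gives, for $\alpha\le1$,
$$\Phi_\alpha-\sigma_0\Phi_\alpha=1[\alpha=1]\,\sigma_0\mathcal L_\xi+\big(\text{a polynomial over $K_{\rm per}$ in the entries of }\sigma_0\Phi_\beta,\ \beta<\alpha\big).$$

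For any states $l,j$, the map $\mathcal L_{E^w_{lj}}$ is $m_w(j)/m_w(l)$ times a map defined over $K_{\rm per}$. So the negative part of $\mathcal L_\xi$ has the form of $g$ above. By induction, the telescoping lemma shows that $\Phi_\alpha$ is nonnegative for $\alpha<1$. At $\alpha=1$, applied for each $i$, it shows that all the fields (7) preserve $W_0$. Thus $W_0$ is invariant under the $SL_q$ of every new block.

In that group, the stabilizer of a general point acts trivially on the cotangent spaces of all wires outside the block. On those of the block's wires it acts by distinct nontrivial irreducible representations. Hence, for each new wire $w$, either $W_0$ contains all forms of $w$ or it has zero component along $w$.

Some wire carries a nonzero component of $W_0$. Applying $\sigma_0$ moves this component to the new wire of the same directed chain, whose forms therefore lie in $W_0$. Since $B$ is irreducible, their iterates have components on every directed chain. So $W_0$ contains the forms of all new wires. Finally, $\sigma_0$ preserves linear independence, so $\sigma_0\omega\in W_0$ implies $\omega\in W_0$. This gives the remaining wires. □

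We record three consequences.

1. If $h\in\mathbb C(X)$ and $\sigma h$ is a constant multiple of $h$, then $h$ is constant. Otherwise $dh$ spans a proper invariant subspace.
2. If $h$ is nonconstant, then $\mathbb C(X)$ is algebraic over $\mathbb C(h,\sigma h,\dots)$, because the forms $d\sigma^th$ span.
3. The orbit of a generic state is Zariski dense in $X$.

For the third, let $f_1,\dots,f_s$ be the monomials of one multidegree, each divided by the first. The kernel of the matrix $(\sigma^tf_j)_{t\ge0}$ is contained in that of $(\sigma^tf_j)_{t\ge1}$. The ranks agree, so the kernels are equal, and their reduced echelon basis is fixed by $\sigma$. By consequence 1 that basis has constant entries, so it is empty. Some $s\times s$ minor is therefore nonzero, and it remains nonzero at a generic state. No polynomial of this multidegree vanishes on the orbit.

For a double block $\{a,b\}$ in slice 0, call $\det(m_a,m_b)$ a *determinant*.

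**Invariant polynomial lemma:** Let $P\ne0$ be multihomogeneous, with $\sigma P=\kappa\mu P$ for a constant $\kappa$ and a monomial $\mu$ in the inputs of the time-0 gates. Then $P$ is a constant times a product of determinants.

**Proof:** Use (6), scaled so that $P=P_0+o(1)$. Then $\sigma_0P_0=\kappa_0\mu P_0$, so $P_0$ is a monomial times an element of $K_{\rm per}$. Let $h$ be the coefficient of $\varepsilon$ in $\log(P/P_0)$. The hypothesis says that $h-\sigma_0h-\sigma_0(\xi P_0/P_0)$ is constant. By the telescoping lemma, the fields (7) annihilate $P_0$.

Thus $P_0$ is $SL_q$-invariant on each new block. The equation $\sigma_0P_0=\kappa_0\mu P_0$ passes invariance from a block arriving at time $t\ge1$ to the corresponding block arriving at $t-1$. So $P_0$ is invariant on all blocks, and is a constant times a product of determinants. Consequently $\Lambda^*P_0$ is a constant multiple of $P_0$. Apply consequence 1 to $P/P_0$. □

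### 5.3 Where messages vanish

Let $D_\zeta$ multiply coordinate $i$ by a root of unity $\zeta\ne1$.

**Irreducibility lemma:** For every wire $w$ arriving at a time $\ge0$, the polynomials $m_w(i)$ and $(M_w^{-1}D_\zeta m_w)(i)$ are irreducible.

**Proof:** Let $P$ be either one. If $w$ is in slice 0, then $P$ is linear, so assume otherwise. Under (6), $P=\sum_jc_jn_w(j)$, where $c_i$ has order 0 in $\varepsilon$ and every other $c_j$ has order exactly 1.

Put $\delta=\delta_w$, and multiply each variable $m_a(i)$ by $\varepsilon^{1/|\delta|}$. Every earlier wire $c$ used in computing $m_w$ has $|\delta_c|<|\delta|$. By induction,
$$m_c(i)=\varepsilon^{|\delta_c|/|\delta|}\big(m(i)^{\delta_c}+o(1)\big),\qquad m_c(j)=m(j)^{\delta_c}+o(1)\quad(j\ne i).$$
The reduction of the rescaled $P$ is therefore
$$\sum_j\bar c_j\,m(j)^\delta,\qquad\text{all }\bar c_j\ne0.\tag{8}$$
A factorization of $P$ reduces to one of (8) with the same multidegrees. For $q\ge3$, the sum of all terms of (8) but the first is squarefree and has no monomial factor. Eisenstein's criterion, in a variable of the first term, shows that (8) is irreducible.

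Now let $q=2$ and $d=\gcd(\delta)$. Then (8) is a product of $d$ distinct irreducible binomials with exponent $\delta/d$. The Galois group of the Puiseux field over $\mathbb C((\varepsilon))$ permutes the $s$ prime factors of $P$. On their reductions it acts by multiplying all $m_a(i)$ by a $|\delta|$th root of unity, which permutes the $d$ binomials cyclically. The factors of $P$ are thus conjugate, and their reductions are distinct binomials $m(1)^{\delta/s}-c\,m(2)^{\delta/s}$.

Write $P=\sigma P^-$, where $P^-$ is irreducible by induction on time. Since $P$ has no monomial factor, the deck group permutes its factors transitively. We show that it also fixes them.

Let $f$ be an output of a time-0 gate, and let $d_f$ be the degree of $P^-$ in the corresponding new wire. Set the input omitted by $f$ equal to $(0,1)$. Then $P$ becomes a monomial times a binary form of degree $d_f$ in $n_f$, whose coefficients involve only variables that do not enter this gate.

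Both extreme coefficients of this form are nonzero. Indeed, for positive matrices and positive remaining variables they are values of $P^-$ at positive states, and neither linear form in the lemma vanishes on a positive vector. Over the algebraic closure of the coefficient field, the restricted $P$ therefore has exactly $d_f$ nonmonomial prime factors $n_f(1)-c\,n_f(2)$, counted with multiplicity. The $s$ conjugate factors share these equally, so $s\mid d_f$.

The sum of $\delta/s$ over the inputs of the gate is $(k-1)\sum_fd_f/s$, a multiple of $k-1$. The deck group therefore fixes each reduction, and hence each factor. Thus $s=1$. □

A *prime* is an irreducible multihomogeneous polynomial up to a constant, identified with its hypersurface in $X$. We distinguish four kinds:

- the *anchors* $m_w(i)$, which are pairwise distinct by the twin lemma;
- the *cavity primes* $n_w(i)$ with $w$ in slice 0;
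- the determinants;
- all others, which we call *ordinary*.

The time of an anchor is the arrival time of its wire. If $Q$ is not a time-0 anchor, then $F$ is unramified at its general point. So $F(Q)$ is a prime, and $\operatorname{ord}_Q\sigma g=\operatorname{ord}_{F(Q)}g$. We call $Q$ a *preimage* of $F(Q)$.

The only preimage of an anchor $Q$ is $\sigma Q$. A cavity prime is shifted by $\sigma$ until its wire is new, and then has no preimage. Every other prime has a preimage. The determinants are permuted by $F$ and have one preimage each. This is because a double block $\{a,b\}$ entering a gate produces one with determinant
$$\pm\det M_a\cdot z(1)z(2)\det(m_a,m_b),\tag{9}$$
where $z$ is the product of the gate's other inputs.

**Backward orbit lemma:** Fix $p\ge1$.

1. An ordinary prime has infinitely many iterated preimages under $F^p$.
2. Let $g$ be a constant times a product of integer powers of primes. If the $\sigma^{pj}g$, $j\ge0$, involve only finitely many primes, then $g$ is constant.

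**Proof:** For the first part it suffices to treat $p=1$. Suppose that an ordinary prime and its iterated preimages form a finite set $S$. This set contains no anchor or determinant.

Suppose an ordinary member has a cavity preimage $n_w(i)$. Then $w$ arrives at time 0, and a deck translate $(M_w^{-1}D_\zeta m_w)(i)$ is also a preimage. By the irreducibility lemma its shifts are infinitely many members of $S$, which is impossible.

So all members are ordinary. Each has a preimage, so $F$ permutes $S$. Their product contradicts the invariant polynomial lemma.

For the second part, $g$ has no ordinary prime, by the first. After a shift, it involves only anchors and determinants. Let $t$ run through the multiples of $p$ and of all chain lengths. Each determinant carries its exponent along the successive double blocks of its closed chain.

Consider a gate before time $t$, and let $a_1,\dots,a_c$ be the exponents carried into it. By (9), an anchor of one of its inputs has exponent $\sum a_l$ in $\sigma^tg$, summed over the double blocks not containing that input. At all late gates these sums must vanish.

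Thus each $a_l$ equals $a=\sum_la_l$. If some input is in no double block, then $a=0$. Otherwise $c\ge2$ and $a=ca$, so again $a=0$. Hence $g$ involves only anchors. Their shifts leave every finite set, so $g$ is constant. □

**Covering lemma:** Let $\mathbb E$ be a finite extension of $L=\mathbb C(X)$, and let $\tau$ be an endomorphism of $\mathbb E$ extending $\sigma^p$. Then $\tau^j\mathbb E\subset L$ for large $j$.

**Proof:** The decreasing composita $L\cdot\tau^j\mathbb E$ stabilize at a field $\mathbb E_*=L\cdot\tau\mathbb E_*$. Comparing degrees gives $\mathbb E_*\cong L\otimes_{\tau L}\tau\mathbb E_*$. The normalization of $X$ in $\mathbb E_*$ is thus birationally its own pullback by $F^p$. Unless $Q$ is an anchor of time less than $p$, it is a branch prime exactly when $F^p(Q)$ is.

There are finitely many branch primes, so none is an anchor or ordinary. None is a cavity prime, since the forward images of a cavity prime are eventually ordinary.

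By purity of the branch locus, a finite normal cover of a smooth variety that is unramified in codimension one is unramified (Grothendieck, 1971, Exposé X). Our cover is therefore unramified off the determinants. That complement is a product of projective spaces and copies of $\mathbb P^1\times\mathbb P^1$ minus the diagonal. The latter is an affine line bundle over $\mathbb P^1$, so the complement is simply connected. Hence $\mathbb E_*=L$. □

**Forward orbit lemma:** Every $F^t$ is defined at the general point of an anchor $Q$. The closures $Z_t$ of the images have codimension at least two for large $t$, and no subvariety occurs infinitely often among them.

**Proof:** We may assume that $Q=m_a(i)$ has time 0. On its image, $n_f(i)=0$ for $k-1\ge2$ new wires $f$. This gives the codimension.

Take $M$ in a small real neighborhood $O$ of the all-ones matrices. A positive matrix contracts Hilbert's projective metric, with a coefficient that tends to zero as the matrix tends to $J$ (Birkhoff, 1957). So a fixed power of $F$ is a uniform contraction on positive states. All positive orbits converge to a fixed point $z_*(M)$, which is continuous in $M$. A point of $Q$ whose other coordinates are positive becomes positive after one step. In particular, all iterates are defined there.

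Suppose that some $Z_t$ with $t\ge1$ occurs infinitely often. This then holds, with the same $t$, for all generic $M$. So $z_*(M)\in Z_t$ for generic $M\in O$.

Let $\mathcal Z$ be the closure of the set of pairs $(M,F^tz)$, where the matrices are invertible, $z\in Q$, and $Fz,\dots,F^tz$ have no zero coordinate. This set is constructible, so its Zariski and Euclidean closures agree. By continuity, $\mathcal Z$ contains $(M,z_*(M))$ for all $M\in O$.

For $M_e=(1-s)I+sJ$, the uniform state $\mathbf 1$ is fixed. Thus $\mathcal Z$ contains an interval of the line $s\mapsto((1-s)I+sJ,\mathbf 1)$, and hence its point $(I,\mathbf 1)$.

Take pairs $(M,F^tz)$ tending to $(I,\mathbf 1)$. The map $F_0$ is a finite covering of the torus, and $\Lambda$ tends to the identity. Passing to subsequences, $F^{t-1}z,\dots,Fz$ therefore converge in the torus. So does $F_0z=\Lambda^{-1}Fz$. But $F_0z$ has a zero coordinate, a contradiction. □

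### 5.4 Comparing two networks

We now prove the uniqueness claim. A prime mark refers to the second network, and "late" means at all sufficiently large times.

**Step 1: the dynamics correspond.** In $X\times X'$, the Zariski closures of the tails of the joint orbit stabilize. The components of the limit are permuted cyclically by $F\times F'$. Let $Y$ be one of them, with period $p$. By consequence 3, $Y$ dominates both factors.

The field $\mathbb C(Y)$ is generated by $L=\mathbb C(X)$ and $L'=\mathbb C(X')$, and it carries $\tau=((F\times F')^p)^*$. The two sequences of belief functions agree on $Y$ and are nonconstant. By consequence 2, $\mathbb C(Y)$ is finite over both $L$ and $L'$.

The covering lemma gives $j$ with $\tau^jL'\subset L$ and $\tau^jL\subset L'$. These inclusions define generically finite dominant maps $\varphi:X\dashrightarrow X'$ and $\varphi':X'\dashrightarrow X$. They intertwine $F^p$ and $F'^p$, and $\varphi'\varphi=F^{2pj}$. The second network's belief at time $t$ pulls back under $\varphi$ to the first network's belief at time $t+pj$.

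**Step 2: the messages correspond.** Let $S$ be the finite set of primes at whose general point $\varphi$ is not a local isomorphism. For $Q\notin S$, we claim that $Q$ is an anchor exactly when $Q'=\varphi(Q)$ is.

Suppose that $Q$ is an anchor and $Q'$ is not. Then every $F'^t(Q')$ is a hypersurface. For $t$ divisible by $p$, the map $\varphi'$ sends it to $Z_{t+2pj}$. But $\varphi'$ collapses only finitely many hypersurfaces, which contradicts the forward orbit lemma. The converse follows in the same way from $\varphi F^t=F'^t\varphi$.

All but finitely many primes of $X'$ are images of primes outside $S$. Also $\varphi$ is injective on late anchors, because $\varphi'\varphi$ is. So $\varphi$ gives a bijection between cofinite sets of anchors, and this bijection commutes with $\sigma^p$.

Let $w'$ be late, and let $Q_i$ be the anchor matched with $m'_{w'}(i)$. Then
$$\varphi^*\big(m'_{w'}(i)/m'_{w'}(l)\big)=g\,Q_i/Q_l,$$
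where $g$ involves only primes of $S$. Shifting this equation shows that the same is true of every iterate of $g$ under $\sigma^p$. By the backward orbit lemma, $g$ is constant. Hence $Q_i$ and $Q_l$ have the same multidegree and belong to the same wire.

We obtain a bijection $w\mapsto w'$ between cofinite sets of wires, permutations $\pi_w$, and nonzero constants $d_w(i)$ such that, under $\varphi$,
$$m'_{w'}(\pi_wi)\propto d_w(i)\,m_w(i).\tag{10}$$

**Step 3: the gates correspond.** Let $f$ be late, and let $a_1,\dots,a_s$, with $s\ge2$, be the wires matched with $\mathrm{in}(f')$. By (4) and (10), an invertible linear image of $m_f$ is proportional to the vector with entries $\prod_lm_{a_l}(\pi_{a_l}^{-1}i)$. Both vectors have coprime entries, so their ratio is constant.

These $2q$ polynomials therefore span a space of dimension at most $q$. This is a closed condition over $\mathbb Q$ on the generic matrices of the first network, so it holds for all matrices. We take $M_e=I+\varepsilon(J-I)$.

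At $\varepsilon=0$, each product must be one of the monomials $m(i)^{\delta_f}$. So the $\pi_{a_l}$ coincide and $\delta_f=\sum_l\delta_{a_l}$. In particular no $a_l$ is $f$.

Let $\#(c,w)$ count the sequences of wires $c=c_0,\dots,c_h=w$, $h\ge0$, with $c_{l-1}\in\mathrm{in}(c_l)$. By induction, the coefficient of $\varepsilon$ in $m_w(i)$ is
$$\sum_{l\ne i}\sum_c\#(c,w)\,m(i)^{\delta_w-\delta_c}\,m(l)^{\delta_c},$$
where $c$ runs over the wires departing at times $\ge0$. The first-order term of $\prod_lm_{a_l}(i)-m_f(i)$ must be a combination of the monomials $m(l)^{\delta_f}$. Since the $\delta_c$ are distinct,
$$\#(c,f)=\sum_l\#(c,a_l)\qquad(c\ne f).$$

Taking $c=a_l$ shows that $a_l$ arrives no later than $f$ departs. Taking $c\in\mathrm{in}(f)$ then shows that $c$ is one of the $a_l$. The multidegree identity leaves room for no other wires, so $\{a_l\}=\mathrm{in}(f)$.

Any two inputs of a gate lie in a common set $\mathrm{in}(f)$. Hence late gates correspond, the correspondence respects omitted inputs, and all inputs of a gate $g$ share one permutation $\pi_g$.

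**Step 4: the distributions correspond.** For a late wire $f$ from gate $g$ to gate $h$, equations (4) and (10) give
$$M'_{f'}(\pi_hi,\pi_gl)\propto d_f(i)\,M_f(i,l)\Big/\prod_{c\in\mathrm{in}(f)}d_c(l).\tag{11}$$
Let $a$ be the input omitted by $f$. The transpose of (11) for $a$ describes the same matrix $M'_{f'}$, with column scaling $d_a(l)$ and possibly another row permutation.

Scaling rows and columns preserves the cross-ratios $M(i,l)M(i_1,l_1)/(M(i,l_1)M(i_1,l))$. A nontrivial row permutation of a generic chain matrix changes them. So the two row permutations agree, and the two column scalings agree up to a constant:
$$\prod_{a\text{ input of }g}d_a(i)\quad\text{does not depend on }i.\tag{12}$$

For a branch node $v$, put $\theta_v(i)=\prod_{e\text{ into }v}\prod_lM_e(i,l)$. Suppose that $g$ lies over $v$ and its partner lies over $v'$. By (11) and (12), $\theta'_{v'}(\pi_gi)\propto\theta_v(i)$.

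In either network, the ratios $\theta_v(i)/\theta_v(l)$, $i\ne l$, are distinct Laurent monomials in the generic entries. The diagonal entries that occur identify $i$, $l$ and the incident chains, and the off-diagonal entries distinguish the two ends of a chain. Hence $v'$ and $\pi_g$ depend only on $v$, and $v\mapsto v'$ is a bijection. Write $\pi_v=\pi_g$.

Given the endpoints, the cross-ratios in (11) determine both the undirected chain of $f'$ and the matrix $M'_{f'}$. The same holds with the networks exchanged, so chains correspond bijectively. Up to a constant, $d_f$ depends only on the directed chain $e$ of $f$. By (12), for $e$ from $u$ to $v$, equation (11) now reads
$$M'_{e'}(\pi_vi,\pi_ul)\propto d_e(i)\,M_e(i,l)\,d_{\bar e}(l).$$
In the product (3), the factors $d_e$ cancel by (12). The two distributions of the branch variables therefore agree under the relabeling $x'_{v'}=\pi_vx_v$.

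**Step 5: the observed node corresponds.** Ignoring the fixed delay from $r_0$ to $r$, the unnormalized belief $U_t$ is a multilinear function of a set $S_t$ of wires in slice $t$. If $r_0$ is a branch node, these are the inputs of its gate. Otherwise they are the two wires passing $r_0$.

The entries of $U_t$ are coprime. For $t=0$, this holds because $U_0$ is an invertible linear image of a componentwise product of independent vectors. If the entries of $U_t$ are coprime, a common prime factor of $\sigma U_t$ must be a time-0 anchor. But with positive potentials, setting one input coordinate to zero and keeping all other message coordinates positive leaves every belief nonzero. So no such factor exists for generic potentials.

Take $s$ late and $t$ much later. Substitute the right sides of (10) into the multilinear formula for $U'_t$. This gives a vector $\tilde U$, proportional to $U_{t+pj}$ and multilinear in the set $\tilde S$ of wires matched with $S'_t$.

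As polynomials in slice $s$, the entries of $\tilde U$ are coprime. Indeed, substitute $m_w(i)=m'_{w'}(\pi_wi)/d_w(i)$ throughout slice $s$. By (11), $\tilde U$ becomes a nonzero constant multiple of $U'_t$, and a common factor would persist. It follows that $\tilde U$ and $U_{t+pj}$ have the same multidegree:
$$\sum_{w\in\tilde S}\delta_w=\sum_{w\in S_{t+pj}}\delta_w.\tag{13}$$

We claim that the two sets are equal. If $r_0$ is a branch node, each is the input set of a gate. Shift the earlier gate, of degree $k$, to time 0. If the gates differed, (5) would make $k$ a multiple of $k-1$.

Otherwise the sets are pairs $\{a,b\}$ and $\{c,d\}$. If they share a wire, they are equal by the twin lemma. Suppose that they are disjoint. Shift the first arrival to time 0, say that of $a$ at gate $g$.

By (13), one of $c,d$, say $c$, depends on $a$, and so departs at a time $\ge0$. The total degree is then at least three, so $b$ also departs at a time $\ge0$. Reading (5) modulo $k-1$ shows that $d$ is an input of $g$. Neither pair now lies in a slice, although $S_{t+pj}$ does. This proves the claim.

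The two beliefs are therefore the same function of corresponding wires. That function determines the conditional distribution of $x_r$ given the branch variables. If $r_0$ is a branch node, set all its inputs to the unit vector of $x_{r_0}$. Otherwise, for each of the two wires, set $n_w$ to the unit vector of the variable at its departure node. By (10) and Step 3, these settings correspond under the relabeling of Step 4.

The two networks thus have the same distribution of branch variables, and the same conditional distribution of $x_r$ given those variables. Hence $\vec p=\vec p\,'$. This proves the uniqueness claim and the theorem. □

## 6 Discussion

Two features of the theorem cannot be removed.

**Some potentials must be excluded.** On a cycle of length $\ell$, let every node potential be the same positive nonuniform probability vector $\beta$, and let
$$\Psi_{uv}(i,j)=1-s+s\,1[i=j]/\beta(i),\qquad0\le s<1.$$
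The uniform messages are fixed, so every belief equals $\beta$ whatever the value of $s$. The marginal is proportional to $(1-s^\ell)\beta(i)+s^\ell$, which depends on $s$. No function of the beliefs can recover it throughout this family. Note that (1) holds for all positive potentials, so the formula is correct whenever its denominator is nonzero. The node can test this condition itself.

**The window must grow with the graph.** Let $q=2$, and suppose that the core has $c$ edges and is not a cycle. Then $\dim X=2c$. Once the differential of a belief depends linearly on those of the preceding beliefs, so do all later ones. By the invariant subspace lemma, the first components of any $2c$ consecutive beliefs are therefore algebraically independent over the potentials, when the initial messages are generic. A nonconstant rational function of them cannot equal $\vec p$, which depends on the potentials alone. By the equivalence of initializations in Section 2.2, any formula as in the theorem must have $T\ge2c$.

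The proof gives no closed form for the polynomials, and says nothing about their cost or their sensitivity to rounding. They are allowed to depend on the whole graph, although not on its potentials. On a binary loop, Weiss's explicit rule remains the practical choice. We have not treated damping, other schedules, unequal alphabet sizes or belief revision.

## 7 Conclusion

Weiss showed that a binary node on a single loop can correct its belief from the history of its messages. For pairwise models with a common alphabet and almost all positive potentials, the history of the belief alone suffices on every graph, and polynomially many iterations are enough. Two questions remain: the true length of the shortest window, and which graphs admit a correction that can be computed efficiently.
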